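# A short proof of the Nimana–Petrot convergence theorem for split hierarchical optimization problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof of the convergence theorem of Nimana and Petrot for the subgradient-splitting algorithm in real Hilbert spaces. The setting is a solvable split hierarchical optimization problem with demiclosed cutters and convex objectives whose subgradients are bounded on bounded sets. As in the original theorem, the step sizes $\alpha_k$ are summable, the coupling parameters are bounded and bounded away from zero, and the iterates are assumed to satisfy $\|x_{k+1}-x_k\|=o(\alpha_k)$. The proof rests on one elementary inequality. It yields strong rather than weak convergence and dispenses with three of the original hypotheses.

*2010 Mathematics Subject Classification.* 47H10, 47J25, 90C25.

*Key words and phrases.* Split hierarchical optimization, subgradient method, cutter, strong convergence.

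## 1. Introduction

A basic task of nonsmooth optimization is

$$\text{minimize } f(x)\quad\text{subject to } x\in C,$$

with $f$ convex and $C$ a closed convex subset of a real Hilbert space. The projected subgradient method needs one projection onto $C$ at each step, which may be expensive. It is often easier to work with an operator $T$ whose fixed point set is $C$. Minimization over $\operatorname{Fix}(T)$ is known as *hierarchical optimization*.

Split problems involve two spaces linked by a bounded linear operator $A$. Their prototype, due to Censor and Elfving [3], asks for $x\in C$ with $Ax\in Q$. Byrne [2] treated it by the CQ iteration, and Censor and Segal [4] passed from projections to cutters. Ansari, Nimana and Petrot [1] studied a split hierarchical variational inequality. Nimana and Petrot [6] then formulated the nonsmooth split hierarchical optimization problem and proposed the subgradient-splitting algorithm for it; see [7] for a multi-agent version.

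The main result of [6], recalled below as Corollary 3.1, gives weak convergence of this algorithm to a solution. Its hypotheses include

$$\sum_{k}\alpha_k<+\infty\qquad\text{and}\qquad \|x_{k+1}-x_k\|=o(\alpha_k),\tag{1.1}$$

where $x_k$ are the iterates and $\alpha_k$ the step sizes. The only earlier proof known to us is the original one. It begins with a recursion for squared distances. From this recursion and two quoted results, on quasi-Fejér sequences and on real sequences, it derives a five-part lemma on asymptotic behavior. It ends with an analysis of weak cluster points.

Our starting point is that (1.1) already makes $\{x_k\}$ a Cauchy sequence, so only its limit has to be identified. For this we add the defining inequalities of the two cutters. The resulting estimate gives both feasibility and optimality of the limit, and no auxiliary convergence lemma is needed. We obtain strong convergence under the hypotheses of [6], with three of them removed: boundedness of the iterates, the bound on the coupling parameters in terms of $\|A\|$, and a minimality assumption over the ranges of the operators.

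The problem and the algorithm are those of [6]. Dividing an estimate by $\alpha_k$ and using the second condition in (1.1) to reach optimality is also done in [6]. A condition of this type was used earlier by Moudafi [5] for hierarchical fixed point problems.

## 2. Mathematical preliminaries and problem formulation

### 2.1. Mathematical preliminaries

Let $\mathcal H$ be a real Hilbert space. We write $\to$ for strong and $\rightharpoonup$ for weak convergence. An operator $R:\mathcal H\to\mathcal H$ with $\operatorname{Fix}(R)\ne\emptyset$ is a *cutter* if

$$\langle x-Rx,\;Rx-z\rangle\ge 0\qquad\text{for all } x\in\mathcal H,\ z\in\operatorname{Fix}(R).\tag{2.1}$$

Expanding $\|(x-Rx)+(Rx-z)\|^2$ then gives

$$\|Rx-z\|\le\|x-z\|.$$

In particular, a cutter maps bounded sets to bounded sets. We say that $R$ satisfies the *demiclosed principle* if $x_k\rightharpoonup x$ and $Rx_k-x_k\to0$ together imply $Rx=x$.

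For a convex function $h:\mathcal H\to\mathbb R$, the *subdifferential* $\partial h(x)$ consists of the vectors $s$ such that

$$h(x)-h(z)\le\langle s,\,x-z\rangle\qquad\text{for all } z\in\mathcal H.\tag{2.2}$$

If $h$ is also lower semicontinuous, then $\partial h(x)\neq\emptyset$ for every $x$ (see [8]). This fact serves only to ensure that the algorithm can be run.

### 2.2. Problem formulation

Throughout, $A:\mathcal H_1\to\mathcal H_2$ is a bounded linear operator between real Hilbert spaces, with adjoint $A^*$ and range $\operatorname{Ran}(A)$. We are given operators $T:\mathcal H_1\to\mathcal H_1$, $S:\mathcal H_2\to\mathcal H_2$ and functions $f:\mathcal H_1\to\mathbb R$, $g:\mathcal H_2\to\mathbb R$.

**Problem 2.1** (SHOP, [6]). *Find $x^*\in\mathcal H_1$ with*

$$x^*\in\operatorname*{arg\,min}_{x\in\operatorname{Fix}(T)}f(x)\qquad\text{and}\qquad Ax^*\in\operatorname*{arg\,min}_{y\in\operatorname{Ran}(A)\cap\operatorname{Fix}(S)}g(y).$$

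Let $\Gamma$ be the set of solutions and let $\Omega:=\operatorname{Fix}(T)\cap A^{-1}(\operatorname{Fix}(S))$. Clearly $\Gamma\subset\Omega$.

## 3. The subgradient-splitting algorithm and its convergence

We write the method of [6] with names for its intermediate quantities.

**Algorithm 3.1** (Subgradient-splitting method). *Fix positive sequences $\{\alpha_k\}$, $\{\gamma_k\}$ and a point $x_1\in\mathcal H_1$. For $k\ge1$, perform the following steps.*

**Step 1.** *Put $u_k:=SAx_k$, pick $d_k\in\partial g(u_k)$, and put $z_k:=u_k-\alpha_kd_k$.*

**Step 2.** *Put $w_k:=Ax_k-z_k$ and $y_k:=x_k-\gamma_kA^*w_k$.*

**Step 3.** *Put $v_k:=Ty_k$, pick $c_k\in\partial f(v_k)$, and put $x_{k+1}:=v_k-\alpha_kc_k$.*

**Assumption 3.2.**

(I) *$T$ and $S$ are cutters satisfying the demiclosed principle.*

(II) *$f$ and $g$ are convex and lower semicontinuous.*

The following estimate is the only computation we need.

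**Lemma 3.1.** *Let Assumption 3.2 hold and let $q\in\Omega$. Set*

$$\sigma_k:=\langle c_k,v_k-q\rangle+\gamma_k\langle d_k,u_k-Aq\rangle,\qquad e_k:=\alpha_kd_k+A(x_k-v_k).$$

*Then, for every $k\geq 1$,*

$$\alpha_k\sigma_k+\frac{\gamma_k}{2}\|w_k\|^2\le\langle x_k-x_{k+1},\,v_k-q\rangle+\frac{\gamma_k}{2}\|e_k\|^2.\tag{3.1}$$

*Proof.* We have $y_k-x_{k+1}=(y_k-v_k)+\alpha_kc_k$ and $w_k=(Ax_k-u_k)+\alpha_kd_k$. Hence (2.1), applied to $T$ and to $S$, gives

$$\alpha_k\langle c_k,v_k-q\rangle\le\langle y_k-x_{k+1},v_k-q\rangle,\qquad \alpha_k\langle d_k,u_k-Aq\rangle\le\langle w_k,u_k-Aq\rangle.$$

Add $\gamma_k$ times the second inequality to the first and substitute $y_k=x_k-\gamma_kA^*w_k$. The terms $\gamma_k\langle w_k,Aq\rangle$ cancel, leaving

$$\alpha_k\sigma_k\le\langle x_k-x_{k+1},v_k-q\rangle+\gamma_k\langle w_k,u_k-Av_k\rangle.$$

Since $u_k-Av_k=e_k-w_k$ and $\langle w_k,e_k-w_k\rangle\le\frac12\|e_k\|^2-\frac12\|w_k\|^2$, we obtain (3.1). $\square$

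For convergence we add the following requirements.

**Assumption 3.3.** *The subdifferentials $\partial f$ and $\partial g$ map bounded sets to bounded sets.*

**Condition 3.4.**

(C-1) $0<\underline\gamma:=\inf_k\gamma_k\le\sup_k\gamma_k<+\infty$.

(C-2) $\sum_k\alpha_k<+\infty$.

**Theorem 3.1.** *Let $\Gamma\ne\emptyset$, and let Assumptions 3.2 and 3.3 and Condition 3.4 hold. If a sequence $\{x_k\}$ generated by Algorithm 3.1 satisfies*

$$\lim_{k\to+\infty}\frac{\|x_{k+1}-x_k\|}{\alpha_k}=0,\tag{3.2}$$

*then it converges strongly to a point of $\Gamma$.*

*Proof.* By (3.2) and (C-2), $\sum_k\|x_{k+1}-x_k\|<+\infty$. So $x_k\to p$ for some $p\in\mathcal H_1$.

Fix $q\in\Gamma$. The maps $S,T,\partial g,\partial f$ preserve boundedness, and $\{\alpha_k\}$, $\{\gamma_k\}$ are bounded. Therefore $u_k,d_k,w_k,y_k,v_k,c_k,\sigma_k$ are, in this order, bounded sequences. It follows that

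$$x_k-v_k=x_k-x_{k+1}-\alpha_kc_k=O(\alpha_k),$$

and hence $e_k=O(\alpha_k)$. By (3.2) and $\alpha_k\to0$, the right side of (3.1) is $o(\alpha_k)$. Thus

$$\alpha_k\sigma_k+\tfrac12\underline\gamma\,\|w_k\|^2\le o(\alpha_k).$$

As $\{\sigma_k\}$ is bounded and $\alpha_k\to 0$, this yields

$$w_k\to0\qquad\text{and}\qquad\limsup_{k\to+\infty}\sigma_k\le0.\tag{3.3}$$

Consequently,

$$y_k=x_k-\gamma_kA^*w_k\to p,\qquad Ty_k=v_k\to p,\qquad SAx_k=u_k=Ax_k-w_k+\alpha_kd_k\to Ap.$$

The demiclosed principle gives $p\in\operatorname{Fix}(T)$ and $Ap\in\operatorname{Fix}(S)$. Since $q\in\Gamma$, the numbers

$$a:=f(p)-f(q),\qquad b:=g(Ap)-g(Aq)$$

are nonnegative. By (2.2),

$$\sigma_k\ge f(v_k)-f(q)+\gamma_k\big(g(u_k)-g(Aq)\big).$$

Lower semicontinuity and (C-1) now give $\liminf_k\sigma_k\ge a+\underline\gamma\, b$. By (3.3), $a=b=0$, that is, $p\in\Gamma$. $\square$

The theorem of Nimana and Petrot is a special case.

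**Corollary 3.1** ([6, Theorem 3.1]). *Let $\Gamma\neq\emptyset$, and let Assumptions 3.2 and 3.3 and Condition 3.4 hold. Suppose also that $\sup_k\gamma_k<1/\|A\|^2$ and*

$$f(q)\le f(Tx),\quad g(Aq)\le g(SAx)\qquad\text{for all } q\in\Gamma,\ x\in\mathcal H_1.\tag{3.4}$$

*Then every bounded sequence generated by Algorithm 3.1 that satisfies (3.2) converges weakly to a point of $\Gamma$.*

*Proof.* Theorem 3.1 applies, and strong convergence implies weak convergence. $\square$

**Remark 3.1.** Suppose that in Theorem 3.1 we replace (C-2) by the requirements that $\alpha_k\to0$ and that $\{x_k\}$ be bounded. Then every weak cluster point $p$ of $\{x_k\}$ lies in $\Gamma$. Indeed, the derivation of (3.3) is unchanged, and it shows that $y_k-x_k$, $v_k-x_k$ and $u_k-Ax_k$ tend to $0$ strongly. The rest of the proof applies along a subsequence converging weakly to $p$, because convex lower semicontinuous functions are weakly lower semicontinuous.

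## 4. Numerical example

The iterates in this example can be computed exactly. Take $\mathcal H_1=\mathcal H_2=\mathbb R$, $A=I$, and

$$f(x)=g(x)=-x,\qquad Tx=Sx=\min\{x,x/2\},\qquad\alpha_k=1/k^2,\qquad\gamma_k=2.$$

The operator $T=S$ is a continuous cutter with fixed point set $(-\infty,0]$, and $\Gamma=\{0\}$. Assumptions 3.2 and 3.3 and Condition 3.4 hold. Corollary 3.1 does not apply, for two reasons: $\gamma_k>1/\|A\|^2$, and (3.4) fails because $f(T2)=-1<f(0)$.

First let $x_1=1$. Whenever $x_k>0$, the algorithm gives $z_k=x_k/2+\alpha_k$, then $y_k=2\alpha_k$, then $x_{k+1}=2\alpha_k$. Thus $x_{k+1}=2/k^2$ for all $k$, and for $k\ge2$,

$$\frac{|x_{k+1}-x_k|}{\alpha_k}=2\left(\frac{k^2}{(k-1)^2}-1\right)\to0.$$

So Theorem 3.1 covers this sequence, which converges to the solution $0$.

Now let $x_1=-5$. Since $3\sum_k\alpha_k=\pi^2/2<5$, induction shows that $x_k$ and $y_k$ stay negative, with $y_k=x_k+2\alpha_k$ and $x_{k+1}=x_k+3\alpha_k$. The limit $\pi^2/2-5$ is not in $\Gamma$, although $|x_{k+1}-x_k|/\alpha_k=3$ for all $k$. Hence (3.2) cannot be weakened to boundedness of the quotient in Theorem 3.1.

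## 5. Conclusion

Summable step sizes and condition (3.2) force the subgradient-splitting iterates to converge in norm. Under the remaining hypotheses of Theorem 3.1, the single inequality (3.1) shows that the limit solves SHOP. This proves the theorem of [6] with a stronger conclusion and fewer assumptions. As in [6], condition (3.2) is a hypothesis on the generated sequence, and Section 4 shows that it cannot be omitted from Theorem 3.1.
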